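\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\full}{\Lambda_{\rm full}}

\title{Streaming inference of a changing signal:\\ the limits of bounded memory over exponentially long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter that follows a high-dimensional signal usually remembers one marginal per coordinate and forgets all correlations. Its error obeys a state evolution, which can stall at a poor fixed point. We prove that no other use of a comparable memory does better, even after exponentially many mini-batches. Consider any permutation-symmetric hidden Markov model on $N$ finite-valued coordinates, with some independent noise in its dynamics. Any region that robustly confines the factorized filter also limits every filter with $cN\log N$ bits, for $e^{cN}$ steps. At stable fixed points this gives the exact optimal long-run error for streams of local observations. For compressed sensing of a changing signal we obtain the same conclusion up to $cN^2$ bits. The exact Bayes filter is not confined. In an explicit model, the time needed to find the signal jumps from $O(1)$ to $e^{\Omega(N)}$ when the memory is reduced by a constant factor.
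\end{abstract}

\section{Introduction}

Many data streams have no end, and the quantities behind them drift. A common way to follow such a signal is to apply Bayes' rule to each mini-batch and keep only the marginals of the result. Versions of this idea include assumed density filtering \cite{opper}, the Boyen--Koller filter \cite{bk}, streaming variational Bayes \cite{svb}, rating systems \cite{trueskill} and dynamic compressed sensing \cite{zs}.

Manoel, Krzakala, Tramel and Zdeborov\'a \cite{mktz} analyzed this program for a static signal. They derived its state evolution, studied the optimal error among procedures that retain marginals, and found first-order phase transitions. In their regression model the poor state is transient, because information accumulates. When the signal drifts, information also decays, and the recursion can stay at a poor fixed point forever. We ask whether this is a defect of the factorized approximation or a consequence of limited memory. A general algorithm could store a few correlations, test guesses, or wait for a lucky batch, and it may have a very long time to do so.

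Earlier optimality results with exact constants restrict the form of the algorithm, for instance to modulated Hebbian rules \cite{kc} or first-order methods \cite{cmw}. Wu et al.\ \cite{sbp} treat local streaming algorithms and raise the question of general memory constraints. Boyen and Koller \cite{bk} bound the error of their filter uniformly in time, but do not compare it with other filters. Lower bounds for arbitrary algorithms with bounded memory are exponential for parity learning and related problems \cite{raz,grt}, and are also known for Gaussian problems \cite{ssv,openai,pensia}. These concern static signals and do not locate a threshold.

We bring three contributions. (i) We prove, for all permutation-symmetric models, that a trap of the factorized filter limits every filter with $cN\log N$ bits for $e^{cN}$ steps. (ii) We deduce that the optimal long-run error is given by the smallest fixed point of the state evolution, when that point is stable. For online linear regression this holds up to $cN^2$ bits. (iii) We show that hysteresis is an effect of memory: with local observations and a few revealed coordinates, a filter that stores a bounded number of batches does about as well as the \emph{largest} fixed point.

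Several tools are borrowed. Posterior replicas are used in \cite{openai} to bound the information in a short message, and revealing random coordinates is the pinning method of \cite{montanari}. Discarding exponentially rare trajectories follows \cite{raz,grt}. The main difficulty here is that a small excess of information can be amplified at each batch. We separate its effect on the marginals, which the trap absorbs, from a remainder that barely grows and that the drift contracts.

\section{Problem setting}

Let $\cX$ be an alphabet of size $q$. Let $K$ be a stochastic matrix on $\cX$ with all entries at least $\kappa>0$ and stationary law $\pi$. Starting from $s_1\sim\pi^{\otimes N}$, the signal $x_t\in\cX^N$ and the mini-batch $D_t$ are generated by
\[
(x_t,D_t)\sim P(\cdot\,|\,s_t),\qquad s_{t+1}\sim K^{\otimes N}(\cdot\,|\,x_t).
\]
The model is \emph{exchangeable} if permutations $\tau$ of the coordinates act on the data space in such a way that $(x,D)\sim P(\cdot|s)$ implies $(\tau x,\tau D)\sim P(\cdot|\tau s)$. In our examples $x_t=s_t$, but the definition allows coordinates to interact, as in an epidemic on observed random contacts.

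A \emph{filter with $S$ bits} keeps a state $W_t=f_t(W_{t-1},D_t)\in\{0,1\}^S$, with $W_0$ fixed, and outputs an estimate $\hat x_t$ that depends on $t$ and $W_t$. The maps are arbitrary measurable functions. Our bounds extend to randomized filters by conditioning on the random seed. For a loss $\ell$ with values in $[0,1]$, the error is
\[
L_t=\frac1N\sum_i\ell(x_{t,i},\hat x_{t,i}).
\]

A \emph{belief} is a probability vector on $\cX$. An \emph{array} $\beta=(\beta_1,\dots,\beta_N)$ of beliefs is identified with the corresponding product measure. We put $\|\beta-\beta'\|=N^{-1}\sum_i|\beta_i-\beta'_i|_1$. The Bayes risk of a belief is $\ell^*(b)=\inf_{\hat\sigma}\sum_\sigma b(\sigma)\ell(\sigma,\hat\sigma)$, which is concave and $\frac12$-Lipschitz. We write $R(\beta)=N^{-1}\sum_i\ell^*(\beta_i)$. Logarithms are natural.

Let $P_\beta$ be the law of $(x,D)$ when $s\sim\beta$. Draw $(x,D)\sim P_\beta$ and an independent uniform set $I$ of $m$ coordinates, and define the random array
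\[
F_m(\beta)_i=P_\beta(x_i=\cdot\,|\,D,I,x_I).
\]
The \emph{factorized filter} alternates the update $F_0$ with the prediction $\beta\mapsto\beta K$. The revealed coordinates in $F_m$ serve only to test its stability.

\section{Generative models and state evolution}

A \emph{profile} is a probability measure $\Lambda$ on beliefs, and $R(\Lambda)=\int\ell^*d\Lambda$. The profile $\Lambda_\beta$ of an array is the empirical law of its entries. We denote by $\dist$ the Wasserstein distance built on $|\cdot|_1$. We write $\Lambda\preceq\Lambda'$ if $\int\varphi\,d\Lambda\le\int\varphi\,d\Lambda'$ for all continuous convex $\varphi$. This implies $R(\Lambda)\ge R(\Lambda')$. Among profiles of mean $\pi$, the least is $\delta_\pi$. The greatest, $\full$, is supported on point masses.

A map $\sS$ on profiles is \emph{regular} if it is continuous and preserves the mean and the order. A sequence of models \emph{has state evolution} $\sS$ if for every $\xi>0$ there is $\xi'>0$ such that, for large $N$, all $\beta$ and all $m<\xi'N$,
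\begin{equation}\label{eq:se}
\PP\big[\dist(\Lambda_{F_m(\beta)},\sS\Lambda_\beta)>\xi\big]\le e^{-\xi'N}.
\end{equation}
Let $\sK$ be the push-forward by $b\mapsto bK$, and put $\sT_\varepsilon\Lambda=(1-\varepsilon)\sK\sS\Lambda+\varepsilon\full$. For regular $\sS$, the sequence $\sT_\varepsilon^t\delta_\pi$ increases to the smallest fixed point $\Lambda_\varepsilon$ of $\sT_\varepsilon$. The sequence $\sT_0^t\full$ decreases to the largest fixed point $\Lambda^*$ of $\sT_0$. Define the monotone limit
\[
R_*=\lim_{\varepsilon\downarrow0}R(\sS\Lambda_\varepsilon).
\]
We call $\Lambda_0$ \emph{stable} if $R_*=R(\sS\Lambda_0)$.

\paragraph{Group models.} Here $x_t=s_t$. A batch is a uniformly random partition of the coordinates into ordered groups of fixed size $g$, with one observation $y$ per group. The observation is drawn from a fixed finite-valued channel applied to the values in the group. Randomly paired games ($g=2$) and parity checks are examples.

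Given $g$ beliefs, let $v_y(\sigma)$ be the probability that the first member equals $\sigma$ and the observation is $y$. Define
\[
\int\varphi\,d\sS\Lambda=\int\sum_y|v_y|_1\,\varphi(v_y/|v_y|_1)\,d\Lambda^{\otimes g}.
\]
Since $v_y$ is linear in each belief, the integrand is continuous, and it is convex in each belief when $\varphi$ is convex. Hence $\sS$ is regular.

To check \eqref{eq:se}, note that revealing $m$ coordinates changes at most $gm$ marginals. For Lipschitz $\varphi$, the mean of $\int\varphi\,d\Lambda_{F_0(\beta)}$ is $\int\varphi\,d\sS\Lambda_\beta+O(1/N)$. This integral moves by $O(1/N)$ if we change one $s_i$, change the noise of one group, or swap two entries of the partition. Azuma's inequality and a finite net of test functions give \eqref{eq:se}.

A group model has \emph{hint rate} $\theta$ if each batch also reveals each coordinate independently with probability $\theta$. Mixing in $\varepsilon\full$ amounts to raising $\theta$, and $R(\sS\Lambda_0)$ is monotone in $\theta$. So $\Lambda_0$ is stable for all but countably many $\theta$.

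\paragraph{Online linear regression.} Here $\cX\subset[-1,1]$ and $x_t=s_t$. A batch consists of $\alpha N$ independent samples $(\phi,y)$, with $\phi\sim\mathcal N(0,I/N)$, $y=\phi\cdot x_t+\sqrt\Delta\,z$, $z\sim\mathcal N(0,1)$ and $\Delta>0$. An \emph{online} filter reads the samples one at a time and keeps $S$ bits between samples.

Let $\Gamma_\lambda\Lambda$ be the law of the posterior belief when $b\sim\Lambda$, $\sigma\sim b$, and one observes $b$ and $\sqrt\lambda\,\sigma+z$. Let $\var(\Lambda)$ be the mean variance of a belief drawn from $\Lambda$. The small-batch limit of the state evolution in \cite{mktz} is
\begin{equation}\label{eq:linse}
\sS\Lambda=\Gamma_\lambda\Lambda,\qquad\text{where}\qquad
\int_0^\lambda\big(\Delta+\var(\Gamma_u\Lambda)\big)\,du=\alpha .
\end{equation}
The map $\Gamma_u\Lambda$ is continuous and increasing in both arguments, and $\var$ decreases along $\preceq$. Hence $\sS$ is regular.

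\section{Main results}

\subsection{Traps of the factorized filter}

Let $0<\xi\le\frac12$. A pair $(\cG,\cG^+)$ of closed sets of arrays is a \emph{$\xi$-trap} if:
\begin{itemize}
\item[(a)] for all $\beta\in\cG$ and $m<\xi N$, we have $F_m(\beta)\in\cG^+$ with probability at least $1-e^{-\xi N}$;
\item[(b)] $\cG$ contains every array within distance $\xi$ of $(\pi,\dots,\pi)$ or of some $\beta K$ with $\beta\in\cG^+$.
\end{itemize}
These conditions concern a single step of the factorized filter.

\begin{theorem}[Traps apply to all filters]\label{thm:trap}
For all $q,\kappa,\xi$ there is $c>0$ with the following property. Let $N\ge1/c$, and consider an exchangeable model with a $\xi$-trap $(\cG,\cG^+)$. Every filter with $S\le cN\log N$ bits satisfies
\[
\PP\Big[\min_{t\le e^{cN}}L_t<\inf_{\cG^+}R-\xi\Big]\le e^{-cN}.
\]
\end{theorem}

Only the constant in the horizon can be improved, since random guessing hits the signal about once in $q^N$ steps.

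The proof uses three lemmas. The first is a uniform version of the hypercontractivity of Markov kernels \cite{ag}.

\begin{lemma}\label{lem:hyper}
There is $a=a(\kappa)\in(0,\frac14]$ such that, with $p=2+4a$, every array $\beta$ and every $f\ge0$ satisfy $\|K^{\otimes N}f\|_{L^p(\beta)}\le\|f\|_{L^2(\beta K)}$.
\end{lemma}

\begin{proof}
The inequality tensorizes by Minkowski's inequality, so take $N=1$. Let $f$ have mean $1$ and variance $v$ under $\beta K$. Then $f\le1/\kappa$. Since $K(\sigma,\cdot)\ge\kappa\,\beta K$, the law of total variance gives $\operatorname{Var}_\beta(Kf)\le(1-\kappa)v$. By Taylor's formula,
\[
\E_\beta(Kf)^p\le1+\tfrac p2(p-1)\kappa^{2-p}(1-\kappa)v .
\]
For $p$ close to $2$ this is at most $1+pv/2\le(1+v)^{p/2}$.
\end{proof}

Fix a small $\delta\le\xi^2/8$, then a small $\eta\le a\delta/10$, and put $\delta'=\delta+2\eta$. Round a belief by setting $[b](\sigma)\propto\lfloor\lceil q/\eta\rceil b(\sigma)\rfloor+1$. Then
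\begin{equation}\label{eq:round}
b\le e^\eta[b],\qquad |b-[b]|_1\le2\eta\le\xi/4,
\end{equation}
and $[b]$ takes a number $J$ of values that does not depend on $N$. Let $\cG^\circ$ be the finite set of arrays in $\cG$ whose entries are among these values. Let $\cH$ be the set of arrays within $\xi/2$ of $\cG^+$.

For a family $\mathcal C$ of arrays, call $A\subset\cX^N$ \emph{$(\mathcal C,\delta)$-thin} if $\beta(A)\le e^{-\delta N}$ for all $\beta\in\mathcal C$. We track the probability that the memory points to a thin set containing the signal:
\begin{align*}
u_t&=\max\big\{\PP(s_t\in A_{W_{t-1}}):\ \text{every $A_w$ is $(\cG^\circ,\delta)$-thin}\big\},\\
v_t&=\max\big\{\PP(x_t\in A_{W_t}):\ \text{every $A_w$ is $(\cH,(1+a)\delta)$-thin}\big\}.
\end{align*}
In the next two lemmas $t$ is fixed. We write $W=W_{t-1}$ and $W'=W_t$, and drop the other time indices. The first of them says that, apart from probability $u_t$, the posterior is dominated by a mixture of arrays from the trap. The mixture is a variant of the reverse information projection \cite{li}.

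\begin{lemma}\label{lem:dual}
On an extension of the probability space there are a random array $\beta\in\cG^\circ$, an event $G$ with $\PP(G)\ge1-u_t$, and a probability law $Q$ such that
\[
\PP(w,\beta,x,dD;\,G)\le2e^{\delta N}\bar P(w,\beta,x,dD),\qquad \bar P:=Q(w,\beta)\,P_\beta(x,dD).
\]
Given $(s,W,\beta)$, the pair $(x,D)$ still has law $P(\cdot|s)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $s$ given $W=w$, and let $\omega=e^{-\delta N}/2$. Choose a mixture $\mu=\sum_{\beta\in\cG^\circ}Q(\beta|w)\beta$ that maximizes $\E_\nu\log(\mu+\omega\nu)$. Differentiating in the direction of any $\beta\in\cG^\circ$ gives
\[
\E_\nu\frac{\beta}{\mu+\omega\nu}\le\E_\nu\frac{\mu}{\mu+\omega\nu}\le1 .
\]
On $A_w=\{\mu<\omega\nu\}$ we have $\nu/(\mu+\omega\nu)>1/(2\omega)$. So $\beta(A_w)\le2\omega$, and $A_w$ is thin. Let $G=\{s\notin A_W\}$. On $G$, draw $\beta$ with probability $Q(\beta|w)\beta(s)/\mu(s)$, and fix it arbitrarily elsewhere. The bound follows from $\nu/\mu\le1/\omega$ on $G$, with $Q(w)=\PP(W=w)$.
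\end{proof}

Now let $\Omega\subset G$ be an event with $\PP(\Omega)\ge e^{-\eta N}$. Let $\rho$ be the law of $(W,\beta,x,D)$ given $\Omega$. For large $N$,
\begin{equation}\label{eq:dom}
\rho\le e^{\delta'N}\bar P .
\end{equation}
The next lemma is the only place where the memory bound is used. It matters that the coefficient of $\delta$ in \eqref{eq:comp} is close to one.

\begin{lemma}[Compression]\label{lem:comp}
Suppose $\delta$ is small in terms of $(a,\xi)$, and $c$ is small in terms of $(q,\xi,\eta)$. On an extension of $\rho$ there is a variable $V$, which determines $W'$ and an array $\beta'$, such that
\begin{equation}\label{eq:comp}
\E_\rho\KL\big(\rho(x|V)\,\|\,\beta'\big)\le(1+a/2)\delta N,\qquad \rho(\beta'\in\cH)\ge1-a/4 .
\end{equation}
\end{lemma}

\begin{proof}
All entropies and expectations refer to $\rho$. Let $n=\lceil\xi N\rceil$, let $m$ be uniform on $\{0,\dots,n-1\}$, and let $I$ be a uniform set of size $m$. Put $Y=(W,\beta,D,I,x_I)$ and
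\[
b_i=\rho(x_i=\cdot\,|\,Y),\qquad\bar b_i=P_\beta(x_i=\cdot\,|\,D,I,x_I),\qquad\beta'=[b],\qquad V=(W',\beta').
\]

\emph{The marginals stay near the trap.} By (a) and \eqref{eq:dom}, $\rho(\bar b\notin\cG^+)\le e^{(\delta'-\xi)N}$. Reveal the coordinates in random order and apply the chain rule to $\KL(\rho\|\bar P)\le\delta'N$. Keeping the first $n$ terms gives
\[
\frac1N\sum_i\E\KL(b_i\|\bar b_i)\le\frac{\delta'N}n\le\frac{\delta'}\xi .
\]
The inequalities of Pinsker and Markov give $\rho(\|b-\bar b\|>\xi/4)\le(4/\xi)\sqrt{2\delta'/\xi}$. With \eqref{eq:round}, this proves the second claim for small $\delta$.

\emph{The memory retains almost no further correlation.} For a uniform set $I_j$ of size $j$, let
\[
h_j=\frac1N\sum_iH(x_i\,|\,W,\beta,D,I_j,x_{I_j}).
\]
This sequence is nonincreasing and lies in $[0,\log q]$. By \eqref{eq:round},
\begin{equation}\label{eq:logloss}
\E[-\log\beta'(x)]\le N\,\E h_m+\eta N .
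\end{equation}
We need a matching lower bound on $H(x|V)$. Let $k=\lfloor\frac12\log_qN\rfloor$. Let $X$ be a $k\times N$ matrix whose rows are drawn independently from $\rho(x|Y)$. Since $V$ is a function of $Y$,
\begin{equation}\label{eq:rep}
H(X)\le H(V)+kH(x|V)\le S+N\log J+kH(x|V).
\end{equation}

Let $\bar P_k$ be the law of the matrix constructed in the same way from $\bar P$. By the chain rule, the law of $X$ has divergence at most $k\delta'N$ from $\bar P_k$. Let $\tilde P_k$ be the analogous law when $\beta$ is uniform over all $J^N$ rounded arrays. Then $\bar P_k\le J^N\tilde P_k$, and exchangeability makes $\tilde P_k$ invariant under permutations of the columns.

The \emph{type} of $X$ is the empirical law of its columns; let $\hat H$ be the entropy of that law. There are at most $(N+1)^{q^k}$ types, and $X$ has at least $(N+1)^{-q^k}e^{N\hat H}$ distinct column rearrangements. So $\tilde P_k(X)\le(N+1)^{q^k}e^{-N\hat H}$. Since $q^k\le\sqrt N$,
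\begin{equation}\label{eq:types}
H(X)\ge N\,\E\hat H-k\delta'N-N\log J-o(N).
\end{equation}

To bound $\E\hat H$, sample $l=\lfloor N^{3/4}\rfloor$ columns of $X$ with replacement. Their joint entropy is at most $l\,\E\hat H+q^k\log(N+1)$. Expand it by the chain rule, and condition each term also on $Y$ and the sampled indices. The rows are then independent, and at most $m+l$ random coordinates of each are known. Each term is therefore at least $k\,\E h_{m+l}$. Telescoping gives $\E h_{m+l}\ge\E h_m-(l/n)\log q$. Hence $\E\hat H\ge k(\E h_m-o(1))$. Combining this with \eqref{eq:rep} and \eqref{eq:types},
\[
H(x|V)\ge N\,\E h_m-\delta'N-S/k-o(N).
\]
For small $c$ the last two terms total at most $\eta N$. Subtracting from \eqref{eq:logloss} bounds the divergence by $(\delta+4\eta)N\le(1+a/2)\delta N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
By (b) and \eqref{eq:round}, $u_1\le e^{(\eta-\delta)N}\le e^{-\eta N}$.

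\emph{Reading a batch: $v_t\le u_t+e^{-\eta N}$.} Suppose not, and take sets $A_w$ attaining $v_t$. Then $\Omega=G\cap\{x\in A_{W'}\}$ has probability at least $e^{-\eta N}$, so Lemma \ref{lem:comp} applies. The law $\rho(x|V)$ is supported on $A_{W'}$. Therefore
\[
\E_\rho\KL(\rho(x|V)\|\beta')\ge\E_\rho[-\log\beta'(A_{W'})]\ge(1-a/4)(1+a)\delta N>(1+a/2)\delta N,
\]
which contradicts \eqref{eq:comp}.

\emph{The drift: $u_{t+1}\le v_t+e^{-\eta N}$.} Let each $A_w$ be $(\cG^\circ,\delta)$-thin, and put $A'_w=\{x:K^{\otimes N}(A_w|x)>e^{-\eta N}\}$. For $\beta\in\cH$, condition (b) gives $[\beta K]\in\cG^\circ$, so $(\beta K)(A_w)\le e^{(\eta-\delta)N}$. By Markov's inequality and Lemma \ref{lem:hyper},
\[
\beta(A'_w)\le e^{p\eta N}e^{(p/2)(\eta-\delta)N}\le e^{(5\eta-(1+2a)\delta)N}\le e^{-(1+a)\delta N}.
\]
Thus $\PP(s_{t+1}\in A_{W_t})\le\PP(x_t\in A'_{W_t})+e^{-\eta N}\le v_t+e^{-\eta N}$.

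It follows that $v_t\le2te^{-\eta N}$. Finally, let $A_w$ be the set of signals on which the output from state $w$ at time $t$ has error below $\inf_{\cG^+}R-\xi$. Under any $\beta\in\cH$, that output has mean error at least $\inf_{\cG^+}R-\xi/4$. Hoeffding's inequality gives $\beta(A_w)\le e^{-\xi^2N}$, so $A_w$ is $(\cH,(1+a)\delta)$-thin. A union bound over $t\le e^{cN}$, with $c\le\eta/4$, completes the proof.
\end{proof}

\subsection{Optimal long-run error}

\begin{theorem}[Optimality of the smallest fixed point]\label{thm:se}
Consider exchangeable models with a regular state evolution, and let $\zeta>0$. There is $c>0$ such that, for large $N$, every filter with $cN\log N$ bits satisfies
\begin{equation}\label{eq:main}
\PP\Big[\min_{t\le e^{cN}}L_t<R_*-\zeta\Big]\le e^{-cN}.
\end{equation}
In a group model, a filter with $O(N)$ bits has $\E L_t\le R(\sS\Lambda_0)+\zeta$ for large $N$ and all $t\ge t_0(\zeta)$.
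\end{theorem}

\begin{proof}
Choose $\varepsilon>0$ with $R(\sS\Lambda_\varepsilon)\ge R_*-\zeta/4$. Let $\mathcal B=\{\Lambda:\Lambda\preceq\sK\sS\Lambda_\varepsilon\}$. This compact set contains $\delta_\pi$. Its members have mean $\pi$ and are supported on beliefs with all entries at least $\kappa$.

We claim that a profile $\Lambda$ of mean $\pi$ within $\varepsilon\kappa^2$ of $\mathcal B$ satisfies $\Lambda\preceq\Lambda_\varepsilon$. After subtracting an affine function and rescaling, it suffices to test a convex $\varphi$ that vanishes on point masses and has minimum $-1$. Let $b'$ have all entries at least $\kappa$. Then $b'$ dominates $\kappa$ times the minimizer, so $\varphi(b')\le-\kappa$. Any belief $b$ dominates $(1-r)b'$ with $r=\min(1,|b-b'|_1/\kappa)$, so $\varphi(b)\le\varphi(b')+|b-b'|_1/\kappa$. These two bounds give
\[
\int\varphi\,d\Lambda\le\int\varphi\,d\sK\sS\Lambda_\varepsilon+\varepsilon\kappa\le(1-\varepsilon)\int\varphi\,d\sK\sS\Lambda_\varepsilon=\int\varphi\,d\Lambda_\varepsilon ,
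\]
as claimed.

Let $\cU$ consist of the profiles within $\varepsilon\kappa^2/2$ of $\mathcal B$ whose mean is within $\omega$ of $\pi$. Mixing $\Lambda\in\cU$ with a suitable atom of weight $\omega/\kappa$ gives a profile $\tilde\Lambda$ of mean $\pi$. For small $\omega$, the claim gives $\tilde\Lambda\preceq\Lambda_\varepsilon$, and so $\sS\tilde\Lambda\preceq\sS\Lambda_\varepsilon$. By uniform continuity we may also assume $\dist(\sS\Lambda,\sS\tilde\Lambda)\le\min(\zeta,\varepsilon\kappa^2)/4$. Consequently $R(\sS\Lambda)\ge R_*-\zeta/2$. Moreover, $\sK\sS\Lambda$ is within $\varepsilon\kappa^2/4$ of $\mathcal B$, and its mean is within $(1-\kappa)\omega$ of $\pi$.

For some $\xi\le\zeta/4$, therefore, $\cU$ contains all profiles within $2\xi$ of $\delta_\pi$ or of $\sK\sS\cU$. Put
\begin{equation}\label{eq:trap}
\cG=\{\beta:\Lambda_\beta\in\cU\},\qquad\cG^+=\{\beta:\dist(\Lambda_\beta,\sS\cU)\le\xi\}.
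\end{equation}
This pair satisfies (b), and $R\ge R_*-3\zeta/4$ on $\cG^+$. By \eqref{eq:se} it is a $\min(\xi,\xi')$-trap. Theorem \ref{thm:trap} gives \eqref{eq:main}.

For the upper bound, run the factorized filter for $t_0$ batches, starting from $\pi$. Its beliefs take finitely many values, so it needs $O(N)$ bits. With probability $1-O(1/N)$, the observations feeding a given coordinate form a tree, on which the updates are exact. The mean error therefore tends to $R(\sS\sT_0^{t_0-1}\delta_\pi)$, which is close to $R(\sS\Lambda_0)$ for large $t_0$. To cover all times, run $t_0$ copies and restart one at each batch.
\end{proof}

\subsection{Linear regression with quadratic memory}

For Gaussian measurements the memory bound can be raised to a constant fraction of the size of a batch.

\begin{theorem}[Optimal error of online regression]\label{thm:lin}
In online linear regression, define $R_*$ from \eqref{eq:linse}, and let $\zeta>0$. There is $c>0$ such that, for large $N$, every online filter with $cN^2$ bits satisfies \eqref{eq:main}. An online filter with $O(N\log N)$ bits has $\E L_t\le R(\sS\Lambda_0)+\zeta$ for large $N$ and all $t\ge t_0(\zeta)$.
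\end{theorem}

\begin{proof}
The construction of \eqref{eq:trap} and its property (b) use only the regularity of $\sS$. The proof of Theorem \ref{thm:trap} uses (a) and the memory bound only through \eqref{eq:comp}. Appendix \ref{app} proves \eqref{eq:comp} for this pair when $S\le cN^2$, which gives the lower bound. The matching filter is described at the end of that appendix.
\end{proof}

\section{Performance and phase transitions}

\subsection{The exact filter has no hysteresis}

In a group model, a factorized filter that is told the initial signal follows $\sT_0^t\full$ over any fixed horizon, and this sequence never falls below $\Lambda^*$. A filter that stores whole batches does about as well without being told anything. The proof is an entropy argument of the kind used for filter stability in \cite{rvh}.

\begin{theorem}[Tracking implies acquisition]\label{thm:bayes}
Consider a group model with hint rate $\theta>0$. For large $N$ and all $t\ge T$, the Bayes estimator based on the last $T$ batches satisfies
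\[
\E L_t\le R(\sS\Lambda^*)+g\theta+\sqrt{\log q/(\theta T)} .
\]
It uses $O(TN\log N)$ bits.
\end{theorem}

\begin{proof}
Let $D_j^\circ$ be batch $j$ without its hints. Let $O_{j,i}$ consist of $D_1,\dots,D_{j-1}$, $D_j^\circ$, and the hints of batch $j$ at coordinates below $i$. The chain rule gives
\[
\theta\sum_{j\le T}\sum_iI(s_1;x_{j,i}\,|\,O_{j,i})\le I(s_1;D_1,\dots,D_T)\le N\log q .
\]
For some $j\le T$, the average over $i$ of these informations is at most $\log q/(\theta T)$. By Pinsker's inequality, the Bayes error for $x_j$ given $D_1,\dots,D_j$ exceeds the Bayes error given $(s_1,D_1,\dots,D_{j-1},D_j^\circ)$ by at most $\sqrt{\log q/(2\theta T)}$.

To bound the latter error, start the factorized filter from $s_1$. By the tree argument in Theorem \ref{thm:se}, its error tends to $R(\sS\sT_0^{j-1}\full)\le R(\sS\Lambda^*)$. Withholding the last hints affects a given coordinate with probability at most $g\theta$. By stationarity, the same bound holds for $x_t$ given the last $j$ batches.
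\end{proof}

When the two fixed points differ, Theorems \ref{thm:se} and \ref{thm:bayes} give an exponential separation.

\begin{corollary}\label{cor}
Let the signal consist of uniform bits, each flipping with probability $f\in(0,1/256]$ per step. Let each batch give the parities of random groups of three, with hint rate $0<\theta<f^2$. There are $c,C>0$ such that, for large $N$:
\begin{enumerate}
\item some filter with $CN\log N$ bits has mean bit error at most $17f$ at all times $t\ge C$;
\item every filter with $cN\log N$ bits has bit error at least $\frac12-\sqrt f$ at all times $t\le e^{cN}$, with probability at least $1-e^{-cN}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\mu=b(0)-b(1)$. All profiles involved come from symmetric binary channels. A parity sends the product $\mu_1\mu_2$ to its third member, and the drift multiplies $\mu$ by $1-2f$.

Combining independent observations of magnitudes $|\mu_1|,|\mu_2|$ gives the second moment
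\[
\frac{\mu_1^2+\mu_2^2-2\mu_1^2\mu_2^2}{1-\mu_1^2\mu_2^2}\le\mu_1^2+\mu_2^2 .
\]
Let $v$ be the value of $\E\mu^2$ after the hints and before the parities. If $\varepsilon+\theta\le f^2$, one step of $\sT_\varepsilon$ sends $v$ to at most $(1-2f)^2(v+v^2)+f^2$. So the bound $v\le2f$ is preserved. After the parities $\E\mu^2\le3f$, whence $R_*\ge(1-\sqrt{3f})/2>\frac12-\sqrt f$. Theorem \ref{thm:se} gives the second claim.

The Bhattacharyya parameter $Z=\E\sqrt{1-\mu^2}$ is multiplicative when observations are combined. It is subadditive when values of $\mu$ are multiplied. One step therefore sends $Z$ to at most $2Z^2+2\sqrt f$. Starting from $\full$, the bound $Z\le4\sqrt f$ is preserved. The bit error is at most half the Bhattacharyya parameter, so $R(\sS\Lambda^*)\le16f$. Theorem \ref{thm:bayes} gives the first claim.
\end{proof}

For $f=10^{-4}$, the two errors are $0.17\%$ and $49\%$.

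\subsection{A threshold for dynamic compressed sensing}

Theorem \ref{thm:lin} has a simple form at low noise. Let $h=\sum_\sigma\pi(\sigma)H(K(\sigma,\cdot))$ be the entropy rate of one coordinate, and let $H(\Lambda)$ be the mean entropy of a belief. By the I-MMSE formula \cite{gsv}, equation \eqref{eq:linse} reads
\[
\alpha=\Delta\lambda+2\big[H(\Lambda)-H(\sS\Lambda)\big].
\]
Every fixed point of $\sT_0$, including $\lim_{\varepsilon\downarrow0}\Lambda_\varepsilon$, satisfies $h\le H(\Lambda)\le h+H(\sS\Lambda)$. If $\alpha<2h$, then $H(\sS\Lambda)\ge h-\alpha/2$ for every $\Delta$. If $\alpha>2h$, then $\lambda\ge(\alpha-2h)/\Delta$.

Thus, with $o(N^2)$ bits and subexponential time, the symbol error can be made to vanish as $\Delta\to0$ if $\alpha>2h$, and cannot if $\alpha<2h$. A measurement is worth half a nat, however precise it is. With unrestricted memory any $\alpha>0$ suffices, by a union bound over the $q^N$ candidate signals.

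\section{Conclusion}

For a changing signal, the state evolution of the factorized filter describes the limit of all filters with small memory, over the longest possible time scale. Our results assume a finite alphabet, a single pass and positive drift. For dense batches of macroscopic size that are processed at once, Theorem \ref{thm:trap} applies, but we have not verified its condition (a) for explicit sets. Extending Theorem \ref{thm:lin} to such batches and to nonlinear channels remains open.

\appendix

\section{Compression for Gaussian measurements}\label{app}

We prove \eqref{eq:comp} for the pair \eqref{eq:trap} when $S\le cN^2$. Constants $C$ depend only on $\alpha$ and $\Delta$. Given $a$ and $\xi$, we choose in order a small $\omega$, a small $\delta$, a large integer $B$, a small $\gamma$ and a small $\eta\le\gamma$. We take $c\le\gamma^3$.

Intersect $G$ with the event that the design matrix has operator norm at most $C$ and the noise vector has norm at most $C\sqrt N$. This costs probability $e^{-N}$ per batch, which does not affect the proof of Theorem \ref{thm:trap}. The squared norms and log-likelihoods below are then $O(N)$ under $\rho$. So estimates valid with $\rho$-probability $1-o(1)$ may be used inside their expectations. Expectations and entropies refer to $\rho$ unless stated otherwise.

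\subsection{Construction}

Split the batch into $B$ blocks of $n=\alpha_bN$ samples, with $\alpha_b=\alpha/B$, ignoring integer parts. We define increasing collections of variables $\cF_j$ and arrays $\beta^j$, starting from $\cF_0=(W,\beta)$ and $\beta^0=\beta$. Put
\[
\mu_j=\E[x|\cF_j],\qquad\cE_j=N^{-1}\E\big[|x-\mu_j|^2\,\big|\,\cF_j\big]\in[0,1].
\]
When treating block $j$, we write $D=(\Phi,y)$ for its data and abbreviate $\cF,\mu,\cE$ for $\cF_{j-1},\mu_{j-1},\cE_{j-1}$. Define
\begin{equation}\label{eq:update}
r=y-\Phi\mu,\quad\lambda_j=\frac{\alpha_b}{\Delta+\cE},\quad
h_j=\lambda_j\mu+\frac{\Phi^Tr}{\Delta+\cE},\quad
\beta^j_i(\sigma)\propto\beta^{j-1}_i(\sigma)\,e^{h_{j,i}\sigma-\lambda_j\sigma^2/2},
\end{equation}
with the entries of $h_j$ rounded to multiples of $1/N$.

Let $k=\lfloor\gamma^2N\rfloor$. Draw $X=(x^1,\dots,x^k)$ independently from $\rho(x|\cF,D)$, and draw $\iota$ uniformly from $\{1,\dots,k\}$. Let $Ne$ be the squared distance from $x$ to the span of $x^1,\dots,x^{\iota-1}$. We obtain $\cF_j$ by adding to $\cF$:
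\begin{itemize}
\item[(i)] the state of the filter after the block, and $h_j$;
\item[(ii)] $\iota$ and $x^1,\dots,x^{\iota-1}$;
\item[(iii)] the projection of $x$ on their span, to accuracy $\gamma\sqrt N$, and $e$, to accuracy $\gamma$.
\end{itemize}
Item (i) has entropy at most $S+O(N\log N)\le C\gamma kN$. Given (ii), item (iii) takes at most $(3/\gamma)^{k+1}\le e^{C\gamma N}$ values. It also ensures that $\cE_j\le e+C\gamma$. We take $V=\cF_B$ and $\beta'=\beta^B$.

Generate these variables by the same kernels under $\PP$ and $\bar P$. The bounds $\rho\le e^{\eta N}\PP$ and \eqref{eq:dom} persist. Under $\PP$ and $\bar P$, each block is a fresh sample given $x$ and the past. Put $u=x-\mu$, $\varsigma^2=\Delta+|u|^2/N$ and $\vartheta_j=\varsigma^2/(\Delta+\cE)$. Gaussian conditioning on $r\sim\mathcal N(0,\varsigma^2I_n)$ gives
\[
\Phi^Tr=\frac{|r|^2}{N\varsigma^2}\,u+\frac{|r|}{\sqrt N}\Big(I-\frac{uu^T}{N\varsigma^2}\Big)^{1/2}Z_j ,
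\]
where $Z_j\sim\mathcal N(0,I_N)$ is independent of $x$ and the past. Hence
\begin{equation}\label{eq:gauss}
\big|h_j-\lambda_jx-\sqrt{\lambda_j\vartheta_j}\,Z_j\big|\le\gamma\sqrt N
\end{equation}
except with $\PP$-probability $e^{-c_1N}$, where $c_1>0$ does not depend on $\eta$. We take $\eta<c_1$, so that \eqref{eq:gauss} has $\rho$-probability $1-o(1)$. In the same way, we may replace the squared norms of the linear combinations of $\Phi u$ and $z$ used below by their Gaussian means given $(x,\cF)$, with error $\gamma N$. Note that $\E[\vartheta_j|\cF]=1$.

\subsection{The divergence barely grows}

Let $d_j=\E[-\log\beta^j(x)]-H(x|\cF_j)=\E\KL(\rho(x|\cF_j)\|\beta^j)$. By \eqref{eq:dom}, $d_0\le\delta'N$. We compare the decreases of the two terms.

\emph{Decrease of the logarithmic loss.} Consider a belief $b$ with mean $\bar\sigma$ and variance $v$, and a true value $\sigma_0$. The update \eqref{eq:update} with $h=\lambda\sigma_0+\sqrt{\lambda\vartheta}Z$ increases $\log b(\sigma_0)$ on average by
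\[
-\E_Z\log\sum_\sigma b(\sigma)e^{\sqrt{\lambda\vartheta}Z(\sigma-\sigma_0)-\lambda(\sigma-\sigma_0)^2/2}
=\frac\lambda2\big[(\sigma_0-\bar\sigma)^2+(1-\vartheta)v\big]+O(\lambda^{3/2}),
\]
uniformly in $b$. The total increase over all coordinates is $2\sqrt N$-Lipschitz in $h_j$. By \eqref{eq:gauss} and Gaussian concentration, it is within $C\gamma N$ of the sum of these averages, with $\rho$-probability $1-o(1)$. Now condition on $\cF$. The term in $1-\vartheta_j$ vanishes, and the mean of $\beta^{j-1}$ has mean squared error at least $N\cE$. Thus
\begin{equation}\label{eq:gain}
\E\log\frac{\beta^j(x)}{\beta^{j-1}(x)}\ge\frac n2\,\E\frac{\cE}{\Delta+\cE}-C(\alpha_b^{3/2}+\gamma)N .
\end{equation}

\emph{Decrease of the entropy.} Let $U$ denote item (i), a function of $(\cF,D)$. The chain rule gives
\begin{align}
I(x;U,x^{<\iota}\,|\,\cF,\iota)&=H(x|\cF)-\tfrac1kH(X|\cF,U)\notag\\
&\le I(x;D|\cF)-\tfrac1kI(X;D|\cF)+C\gamma N.\label{eq:chain}
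\end{align}
To bound the first term, compare the law of $D$ with the law under which $\Phi$ has its original Gaussian law $\mathsf G$ and $r\sim\mathcal N(0,(\Delta+\cE)I_n)$ is independent of it. Since $\KL(\rho\|\PP)\le\eta N$,
\begin{align}
I(x;D|\cF)&\le\eta N+\E\Big[\frac n2\log\Big(1+\frac\cE\Delta\Big)-\frac{|z|^2}2+\frac{|r|^2}{2(\Delta+\cE)}\Big]\notag\\
&\le\frac n2\,\E\log\Big(1+\frac\cE\Delta\Big)+C\gamma N.\label{eq:cap}
\end{align}

For the second term, $I(X;D|\cF)\ge I(X;\Phi|\cF)\ge\E\KL(\rho(\Phi|X,\cF)\|\mathsf G)-\eta N$. Let $\bar x$ be the average of the replicas, and let $A=\sum_l(x^l-\bar x)(x^l-\bar x)^T$. The variational formula for relative entropy gives
\[
\E\KL(\rho(\Phi|X,\cF)\|\mathsf G)\ge\frac n2\,\E\log\det\Big(I+\frac A{N\Delta}\Big)-\frac1{2\Delta}\,\E\sum_l|\Phi(x^l-\bar x)|^2 .
\]
The last sum can only increase if $\Phi\bar x$ is replaced by $\Phi\mu+\cE r/(\Delta+\cE)$. Each replica has the same joint law with $(\cF,D)$ as $x$. So the expectation of the sum is at most
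\[
k\,\E\Big|\Phi u-\frac{\cE r}{\Delta+\cE}\Big|^2\le kn\,\E\frac{\cE\Delta}{\Delta+\cE}+C\gamma kN .
\]
Replacing $A$ by $\sum_lx^l(x^l)^T=A+k\bar x\bar x^T$ raises the log-determinant by at most $\log(1+k/\Delta)$. The new determinant equals that of $I_k+(x^l\cdot x^{l'})_{l,l'}/(N\Delta)$. The $l$-th Schur complement of this matrix is at least $1+e_l/\Delta$, where $Ne_l$ is the squared distance from $x^l$ to the span of its predecessors. Since $e_\iota$ has the law of $e$,
\begin{equation}\label{eq:lost}
\tfrac1kI(X;D|\cF)\ge\frac n2\,\E\Big[\log\Big(1+\frac e\Delta\Big)-\frac\cE{\Delta+\cE}\Big]-C\gamma N .
\end{equation}

Combine \eqref{eq:chain}--\eqref{eq:lost}, add the entropy of (iii), and use $\cE_j\le e+C\gamma$. This gives
\[
H(x|\cF_{j-1})-H(x|\cF_j)\le\frac n2\,\E\Big[\frac{\cE_{j-1}}{\Delta+\cE_{j-1}}+\log\frac{\Delta+\cE_{j-1}}{\Delta+\cE_j}\Big]+C\gamma N .
\]
The first term cancels against \eqref{eq:gain}, and the logarithms telescope. For every $j\le B$,
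\begin{equation}\label{eq:dj}
d_j\le(\delta'+CB^{-1/2}+CB\gamma)N\le(1+a/2)\delta N .
\end{equation}
This is the first claim in \eqref{eq:comp}.

\subsection{The profile follows the state evolution}

Given $\beta$, define the Euler scheme for \eqref{eq:linse} by
\[
l_0=0,\qquad\cE_j^*=\var(\Gamma_{l_j}\Lambda_\beta),\qquad\lambda_j^*=\frac{\alpha_b}{\Delta+\cE^*_{j-1}},\qquad l_j=l_{j-1}+\lambda_j^* .
\]
The function $u\mapsto\var(\Gamma_u\Lambda)$ is Lipschitz, uniformly in $\Lambda$. So $\Gamma_{l_B}\Lambda_\beta$ is within $\omega$ of $\sS\Lambda_\beta$ for large $B$.

Let $\beta^{*j}$ be the arrays obtained from $\beta$ by using $\lambda_j^*$ and $h_j^*=\lambda_j^*x+\sqrt{\lambda_j^*}Z_j$ in \eqref{eq:update}. Let $\mu_j^*$ be their means. Under $\bar P$, given $\beta$, these are the exact posteriors of $N$ independent scalar channels. Therefore
\[
\big|N^{-1}|x-\mu_j^*|^2-\cE_j^*\big|\le\omega\ \text{ for all }j,\qquad
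\dist(\Lambda_{\beta^{*B}},\sS\Lambda_\beta)\le2\omega,\qquad
\|(Z_1,\dots,Z_B)\|_{\rm op}\le2\sqrt N,
\]
except with $\bar P$-probability $e^{-c_2N}$ for large $N$. The rate $c_2$ depends only on $\omega$ and $q$. We take $\delta'<c_2$, so these statements have $\rho$-probability $1-o(1)$.

Let $\epsilon_j=N^{-1}\sum_i\E|\beta_i^j-\beta_i^{*j}|_1^2$. Pinsker's inequality and \eqref{eq:dj} give $N^{-1}\E|\mu_j-\mu_j^*|^2\le C(\delta+\epsilon_j)$. So $N^{-1}|x-\mu_j|^2$ differs from $\cE_j^*$ by at most $C(\delta+\omega^2+\epsilon_j)$ in mean square. The same holds for its conditional expectation $\cE_j$.

The differences $\lambda_{j+1}-\lambda^*_{j+1}$ and $\sqrt{\lambda_{j+1}\vartheta_{j+1}}-\sqrt{\lambda^*_{j+1}}$ are at most $C\alpha_b$ and $C\sqrt{\alpha_b}$ times the sum of these two deviations. Beliefs are Lipschitz in the accumulated values of $h$ and $\lambda$. Using \eqref{eq:gauss} and the operator norm bound, we get
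\[
\epsilon_j\le C\alpha_b\sum_{j'<j}(\delta+\omega^2+\epsilon_{j'})+C(B\gamma)^2+o(1).
\]
Gronwall's inequality gives $\epsilon_B\le C(\delta+\omega^2)$. For small $\omega$ and $\delta$, Markov's inequality then gives $\dist(\Lambda_{\beta^B},\sS\Lambda_\beta)\le\xi$ with $\rho$-probability at least $1-a/4$. On this event $\beta'\in\cG^+\subset\cH$, which completes the proof of \eqref{eq:comp}.

\subsection{The matching filter}

Run \eqref{eq:update} with $\mu$ equal to the mean of the current array and $\cE$ equal to its value in the Euler scheme. This is Mini-AMP \cite{mktz} with one iteration per block. Multiply the beliefs by $K$ between batches. The vector $\Phi^Tr$ is a sum over samples, so it can be accumulated online in $O(N\log N)$ bits with vanishing rounding error.

Start from $\pi$ and run for $t_0$ batches. The representation \eqref{eq:gauss} holds for any $\mu$ determined by the past, and for every $\gamma>0$. By induction over the $Bt_0$ blocks and the law of large numbers, $\vartheta_j\to1$ and the arrays are within $o(1)$ of the posteriors of independent scalar channels. The mean error therefore tends to $R(\sS\sT_0^{t_0-1}\delta_\pi)$ as $N\to\infty$ and then $B\to\infty$. Staggered restarts, as in Theorem \ref{thm:se}, cover all times $t\ge t_0$. \qed

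\end{document}
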